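# Convex Losses Learn Near-Optimal Contextual Prices from O(d) Transactions under Log-Concave Tastes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual pricing from transaction data when a customer values a product with features $x\in\mathbb R^d$ at $\langle\beta,x\rangle$, and the unobserved taste vector $\beta$ follows an unknown log-concave distribution. The hinge pricing loss of Biggs (2022) guarantees about 77% of the optimal revenue in this model, and no linear policy can close the gap. We prove that convex losses come within any fixed $\varepsilon$ of the optimal revenue, using $O(d)$ transactions and polynomial time, for every distribution of features. The method solves a dimension-independent number of weighted kernel hinge-loss problems. It succeeds because the Kannan–Lovász–Simonovits inequality places the log-Laplace transform of every log-concave taste distribution in a small ball of one fixed Hilbert space. For nonparametric mixed probit demand, the cost is also polynomial in $1/\varepsilon$, and any window of historical prices suffices. We give extensions to mixed logit demand and to several substitute products. Under a standard hardness assumption, we show that in the basic model the cost cannot be polynomial in $1/\varepsilon$, and that neither joint log-concavity nor broad price coverage can be dropped.

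## 1. Introduction

A seller's records typically show what was offered, at what price, and whether it sold. Biggs (2022) showed that prices can be learned from such records by minimizing a convex loss. His hinge pricing loss recovers a multiple of the conditional mean valuation. When the valuation has a log-concave survival function, this price earns at least 0.7715 of the optimal revenue. The guarantee applies to linear policies when the conditional mean is linear in the features.

A classical model produces both properties. Each customer has a private taste vector, valuations are linear in the features, and tastes are log-concave across the population (Caplin and Nalebuff 1991). Random coefficient models of this kind underlie much of empirical demand analysis (Berry et al. 1995, McFadden and Train 2000, Berry and Pakes 2007). In them, the entire shape of the demand curve changes with the product, and the optimal price is a nonlinear function of the features.

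Collecting the remaining revenue appears to require learning a $d$-dimensional distribution from one bit per customer. The seller would then have to accept a parametric assumption, a cost exponential in $d$, or a permanent revenue loss. We show that none of these is necessary. After an exponential reweighting of the observations, the hinge pricing loss recovers the logarithm of the Laplace transform of the valuation. This statistic is hardly more complex, as a function of the features, than the mean. A bounded number of its values determine a near-optimal price.

## 2. Contributions

Our benchmark is the best price for every context, chosen by a seller who knows the taste distribution.

- **Near-optimal revenue from linearly many transactions:** Convex *tilted hinge losses* achieve regret $\varepsilon$ from $d\cdot\exp(\tilde O(\varepsilon^{-2}))$ transactions, apart from the usual overlap factor (Theorem 1). The running time is polynomial in the sample size. To our knowledge, no earlier method for nonparametric log-concave tastes has a running time whose exponent in $d$ is independent of the accuracy.

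- **A fully polynomial guarantee for mixed probit demand:** With bounded mean utilities and a normal error, $d\cdot\mathrm{poly}(1/\varepsilon)$ transactions suffice, even if past prices cover only a short interval. With a logistic error, the bound is $d\cdot\varepsilon^{-O(\log\log(1/\varepsilon))}$ (Theorem 2).

- **Several products:** The sample size stays linear in $d$ when any fixed number of substitutes are priced jointly. The records need only show whether something sold (Theorem 3).

- **Tightness:** Linear growth in $d$ is necessary. If learning sparse parities with noise is hard, then any algorithm for the basic model that is polynomial in $d$ must be exponential in a power of $1/\varepsilon$. Theorem 1 also fails if only the conditional valuations are log-concave, or if past prices cover only a neighborhood of the optimal ones (Theorem 4).

## 3. Other related literature

Mohri and Muñoz Medina (2014) and Biggs (2022) prove that no loss that is convex in the price recovers the optimal price for all distributions. We avoid this obstruction by combining several convex problems. Allouah et al. (2021) quantify the value of a single statistic, showing for example that the median guarantees 85.23% of the optimum under a monotone hazard rate. Liu et al. (2020) give an approximation scheme for the best *linear* policy from valuation samples. The linear valuation model of online pricing adds noise whose law does not depend on the context, so all demand curves are translates of one another (Javanmard and Nazerzadeh 2019, Xu and Wang 2022).

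The closest pricing model is that of Lykouris et al. (2025), where tastes follow an unknown distribution with $K$ atoms. They allow adversarial contexts and obtain online regret $\tilde O(K\sqrt{dT})$ with a computationally inefficient algorithm. In econometrics, Ichimura and Thompson (1998), Fox et al. (2011) and Gautier and Kitamura (2013) estimate the taste distribution nonparametrically. These methods do not assume log-concavity, but their search spaces or convergence exponents deteriorate with $d$.

We borrow three main ingredients. Recovering moments of a latent valuation by inverse density weighting is due to Lewbel (2000) and Lewbel et al. (2011). A direct regression of the $j$th moment on the features involves about $d^j$ coefficients. Our kernel is that of Shalev-Shwartz et al. (2011), which Goel and Klivans (2019) applied to averages of ridge functions. Their bounds are exponential in the norm of the weight vectors, which here is of order $\sqrt d$. Finally, we use the inequality conjectured by Kannan et al. (1995) and proved in 2026 by Bizeul, Klartag and Lehec and by Song and Zhang. The cumulant estimate we need is Theorem 1.2 of Bizeul et al. (2026), and Appell polynomials play a similar role in Balasubramanian and Kasiviswanathan (2026). Our contribution is to turn that estimate into a learning algorithm.

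## 4. Model

A context $X\in\mathbb R^d$ is drawn from an arbitrary unknown distribution on the Euclidean unit ball. The customer's taste $\beta$ is independent of $X$, and the valuation is $V=\langle\beta,X\rangle$. A price $P$ is drawn from a known density $\phi(\cdot|X)$, independently of $\beta$. The seller has $n$ independent copies of $(X,P,Y)$, where $Y=\mathbf 1\{P\le V\}$. We say that the records *cover* a set $I$ at level $\rho$ if $\phi(p|x)\ge\rho$ for all $x$ and all $p\in I$.

**Assumption 1** (Tastes). The law of $\beta$ is log-concave, $\mathrm{Cov}(\beta)\preceq I_d$, and $|\mathbb E\beta|^2\le d$.

**Assumption 2** (Valuations). Almost surely, $V\ge0$ and $\mathbb E[V|X]\le1$.

Log-concave laws on affine subspaces, including point masses, are allowed. The coordinates of $\beta$ may be dependent, and each may have mean and variance of order one. Write $\bar F(p|x)=\mathbb P(V\ge p\,|\,X=x)$ and
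$$\mathcal R(p|x)=p\bar F(p|x),\qquad \mathcal R^*(x)=\max_p\mathcal R(p|x).$$
The *regret* of a learned policy $\pi$ is $\mathbb E[\mathcal R^*(X)-\mathcal R(\pi(X)|X)]$, averaged over the data and a new context. Grünbaum's inequality gives $\mathcal R^*(X)\ge\mathbb E[V|X]/e$, so regret $\varepsilon$ is at most a fraction $e\varepsilon/\mathbb EV$ of the optimal revenue.

We use the following result.

**KLS inequality** (Bizeul et al. 2026). *There is a universal constant $\psi\ge1$ such that every log-concave $\beta$ with $\mathrm{Cov}(\beta)\preceq I_d$ satisfies $\mathrm{Var}\,f(\beta)\le\psi^2\,\mathbb E|\nabla f(\beta)|^2$ for all smooth $f$.*

Balasubramanian and Kasiviswanathan (2026) obtain $\psi=5$. Throughout, $t_0=1/(2\psi)$.

### 4.1 Linear policies

A better loss function for linear policies would not be enough.

**Proposition 1.** *There is an instance with $d=2$ in which every affine policy earns at most $81/92$ of the optimal revenue.*

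*Proof.* Let $\beta=(1+U,1-U)$, with $U$ uniform on $[-0.2,0.2]$. Let $X$ equal $e_1$, $e_2$ and $(e_1+e_2)/2$ with probabilities $0.2$, $0.2$ and $0.6$. The optimal prices are $0.8$, $0.8$ and $1$, and they earn $0.92$. An affine policy charges $p_1$, $p_2$ and $c=(p_1+p_2)/2$. If some $p_i\notin[0,1.2]$, it earns at most $0.76$. Otherwise $\mathcal R(p_i|e_i)\le2.5p_i(1.2-p_i)$, and concavity bounds the revenue by $0.6c+c(1.2-c)\le0.81$. ∎

## 5. Tilted hinge pricing loss function

**Definition 1.** For a tilt $0<t\le1$ and a price cutoff $B\ge1$, the tilted hinge pricing loss is
$$L_t(u;X,P,Y)=\frac{e^{-tP}\,\mathbf 1\{0\le P\le B\}}{\phi(P|X)}\Big[Y(P-u)^++(1-Y)(u-P)^+\Big].$$

### 5.1 Comparison with Biggs (2022)

Setting $t=0$ and $B=\infty$ gives the hinge pricing loss of Biggs with $c=1$. The tilt changes only the weight of each observation, so the loss remains convex and minimizing it is a weighted support vector problem. We treat the minimizer as a score and set the price from the scores at several tilts.

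### 5.2 Characterization of the minimizer

For $|x|\le1$, define
$$u_t(x)=-\frac1t\log\mathbb E\,e^{-t\langle\beta,x\rangle}.$$

**Lemma 1** (Optimality condition). *Suppose Assumptions 1 and 2 hold and the records cover $[0,B]$. The conditional risk $\ell(u)=\mathbb E[L_t(u;X,P,Y)|X]$ is minimized at*
$$u^\circ=-\tfrac1t\log\mathbb E\big[e^{-t\min(V,B)}\,\big|\,X\big]\in[0,1],$$
*and $|u^\circ-u_t(X)|\le e^{1-B}$. Moreover, $\ell'$ is Lipschitz, with $\ell''(u)=e^{-tu}\mathbf 1\{0<u<B\}$ almost everywhere.*

*Proof.* The density $\phi$ cancels in the expectation, so
$$\ell'(u)=\int_0^Be^{-tp}\big(\mathbf 1\{p<u\}-\bar F(p|X)\big)\,dp.$$
This gives $\ell''$. For $u\in[0,B]$, the integral equals $(\mathbb E[e^{-t\min(V,B)}|X]-e^{-tu})/t$, which vanishes at $u^\circ$. By Jensen's inequality, the Laplace transforms of both $V$ and $\min(V,B)$ at $t$ lie in $[e^{-t},1]$. Hence $u^\circ\in[0,1]$ and $|u^\circ-u_t(X)|\le e\,\mathbb E[(V-B)^+|X]$. Lemma 5 in Appendix B bounds this by $e^{1-B}$. ∎

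The next lemma explains why this particular statistic can be learned. Let $\mathcal H$ be the reproducing kernel Hilbert space on the unit ball with kernel
$$\mathcal K(x,x')=\frac1{1-\langle x,x'\rangle/2}=\sum_{j\ge0}2^{-j}\langle x,x'\rangle^j.$$
Then $\mathcal K(x,x)\le2$. A function $g(x)=\sum_j\langle S_j,x^{\otimes j}\rangle$ satisfies $\|g\|_{\mathcal H}^2\le\sum_j2^j|S_j|^2$, where $|S_j|^2$ is the sum of the squared entries of the tensor $S_j$.

**Lemma 2.** *Under Assumption 1, $\|u_t\|_{\mathcal H}^2\le3d$ for every $0<t\le t_0$.*

*Proof.* For $\xi$ near zero, define symmetric tensors $\kappa_j$ and $A_j(b)$ by
$$\Lambda(\xi)=\log\mathbb Ee^{\langle\xi,\beta\rangle}=\sum_{j\ge1}\frac{\langle\kappa_j,\xi^{\otimes j}\rangle}{j!},\qquad e^{\langle\xi,b\rangle-\Lambda(\xi)}=\sum_{j\ge0}\frac{\langle A_j(b),\xi^{\otimes j}\rangle}{j!}.$$
These are the cumulants and the Appell polynomials. We first derive the known cumulant estimate in the form we need.

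We have $A_0=1$ and $\mathbb EA_j(\beta)=0$ for $j\ge1$. For a symmetric tensor $S$ with slices $S_i=S(e_i,\cdot)$, differentiation in $b$ gives $\partial_i\langle A_j,S\rangle=j\langle A_{j-1},S_i\rangle$. The KLS inequality and induction yield
$$\mathbb E\langle A_j(\beta),S\rangle^2\le\psi^2j^2\sum_i\mathbb E\langle A_{j-1}(\beta),S_i\rangle^2\le\psi^{2j}(j!)^2|S|^2.$$
Now take $S=\kappa_{j+1}(e_i,\cdot)$ with $j\ge1$. Expanding $\partial_i\Lambda(\xi)=\mathbb E[\beta_ie^{\langle\xi,\beta\rangle-\Lambda(\xi)}]$ shows that $S=\mathbb E[\beta_iA_j(\beta)]$. Therefore
$$|S|^2=\mathrm{Cov}\big(\beta_i,\langle A_j(\beta),S\rangle\big)\le\psi^jj!\,|S|.$$
Summing the resulting bounds on $|S|^2$ over $i$ gives
$$|\kappa_{j+1}|^2\le d\,\psi^{2j}(j!)^2.\tag{1}$$
By Assumption 1, this also holds for $j=0$.

For $|x|\le1$, (1) shows that the series for $\Lambda(zx)$ converges for complex $|z|<1/\psi$. Its exponential is the moment series of $\langle\beta,x\rangle$, which therefore converges in the same disc. So the moment generating function is finite there and is represented by these series. It follows that
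$$u_t(x)=\sum_{j\ge0}\frac{(-t)^j}{(j+1)!}\langle\kappa_{j+1},x^{\otimes(j+1)}\rangle,\qquad\|u_t\|_{\mathcal H}^2\le2d\sum_{j\ge0}\frac{(2t^2\psi^2)^j}{(j+1)^2}\le3d.\quad∎$$

The mean valuation alone can have squared norm $2d$, so all higher-order features of the taste distribution together cost only a constant factor more. The logarithm is essential. Even for a point mass, the $j$th *moment* tensor can have squared norm $d^j$.

### 5.3 Expected revenue bounds

Lemma 2 allows only small tilts. We next show that these determine a near-optimal price. Fix $0<\varepsilon\le1/2$ and a large universal constant $C_0$, and set
$$k=\lceil C_0\,\varepsilon^{-2}\log^2(1/\varepsilon)\rceil,\qquad h=t_0/k.$$

**Lemma 3.** *For each $p\in[0,3]$, there are coefficients $a_{p0},\dots,a_{pk}$ with $\sum_j|a_{pj}|\le5\cdot6^k$ such that, for all $v\ge0$,*
$$\mathbf 1\{v\ge p+\varepsilon\}-\varepsilon\ \le\ \sum_{j=0}^ka_{pj}e^{-jhv}\ \le\ \mathbf 1\{v\ge p\}+2\varepsilon.$$

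The proof is in Appendix A. The coefficients do not depend on the data or on $d$. Given scores $s_1,\dots,s_k\ge0$, put $s_0=0$ and choose
$$\hat p(s)\in\operatorname*{argmax}_{p\in\varepsilon\mathbb Z\cap[0,3]}\ p\sum_{j=0}^ka_{pj}e^{-jhs_j}.\tag{2}$$

**Proposition 2.** *Under Assumptions 1 and 2, for almost every $x$,*
$$\mathcal R^*(x)-\mathcal R(\hat p(s)|x)\le11\varepsilon+30\cdot6^k\max_{1\le j\le k}|s_j-u_{jh}(x)|.$$

*Proof.* Let $\tilde{\mathcal R}(p)$ be the objective in (2) at the exact scores $u_{jh}(x)$. Taking expectations in Lemma 3 gives
$$p\bar F(p+\varepsilon|x)-3\varepsilon\le\tilde{\mathcal R}(p)\le\mathcal R(p|x)+6\varepsilon.$$
By Lemma 5, there is an optimal price $p^*\le e$. Take a grid point in $(p^*-2\varepsilon,p^*-\varepsilon]$, or zero if $p^*<\varepsilon$. At this point $\tilde{\mathcal R}\ge\mathcal R^*(x)-5\varepsilon$. Using $s$ in place of the exact scores changes the objective at every price by at most $15\cdot6^k\max_j|s_j-u_{jh}(x)|$. This error is incurred twice. ∎

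## 6. Kernel policies and generalization bounds

For a convex $G$-Lipschitz loss, *kernel SGD* means one pass of stochastic subgradient descent in $\mathcal H$. It starts at zero, uses step size $\sqrt{3d/(2G^2n)}$, and returns the average iterate.

> **Algorithm 1.** For $j=1,\dots,k$, run kernel SGD on the loss $L_{jh}$ and clip the resulting function to $[0,1]$, obtaining $\hat u_j$. In context $x$, charge $\hat p(\hat u_1(x),\dots,\hat u_k(x))$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $B=3k$, or let $B=1$ if $V\le1$ almost surely. If the records cover $[0,B]$ at level $\rho$ and*
$$n\ \ge\ \frac d{\rho^2}\,e^{12k}=\frac d{\rho^2}\exp\big(O(\varepsilon^{-2}\log^2(1/\varepsilon))\big),$$
*then Algorithm 1 has regret at most $12\varepsilon$. Training takes $O(n^2(d+k))$ arithmetic operations.*

The proof uses the following lemma, which we state in a form that also serves Section 7.

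**Lemma 4.** *Consider a convex $G$-Lipschitz loss with conditional risk $\ell_X$, and a feature vector $W=W(X)$ in the unit ball. Suppose that $\ell_X$ is minimized at a point $u^\circ(X)$ of a known interval $J$, and that*
$$\ell_X(u)-\ell_X(u^\circ)\le4(u-u^\circ)^2\ \text{ on }\mathbb R,\qquad\ell_X(u)-\ell_X(u^\circ)\ge\tfrac1{16}(u-u^\circ)^2\ \text{ on }J.$$
*Suppose also that $|u^\circ(X)-g^*(W)|\le\delta$ for some $g^*$ with $\|g^*\|_{\mathcal H}^2\le3d$. Then the output $\hat g$ of kernel SGD, clipped to $J$, satisfies*
$$\mathbb E|\hat g(W)-g^*(W)|\le9\delta+7(G^2d/n)^{1/4}.$$

*Proof.* The stochastic subgradients have norm at most $\sqrt2G$. The standard SGD bound holds in any Hilbert space (Shalev-Shwartz and Ben-David 2014, Theorem 14.8). It shows that the expected risk of the average iterate exceeds that of $g^*$ by at most $G\sqrt{6d/n}$. Clipping cannot increase $\ell_X$, which is convex and minimized in $J$. Thus
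$$\tfrac1{16}\,\mathbb E(\hat g(W)-u^\circ)^2\le4\delta^2+G\sqrt{6d/n}.$$
Take square roots and apply the triangle inequality. ∎

*Proof of Theorem 1.* By Lemmas 1 and 2, Lemma 4 applies to $L_{jh}$ with $W=X$, $J=[0,1]$, $G=1/\rho$, $g^*=u_{jh}$ and $\delta=e^{1-3k}$. If $V\le1=B$, we may take $\delta=0$. Hence $\mathbb E|\hat u_j(X)-u_{jh}(X)|\le32e^{-3k}$ for each $j$. Bounding the maximum in Proposition 2 by a sum, the regret is at most
$$11\varepsilon+960k(6/e^3)^k\le12\varepsilon$$
when $C_0$ is large. The kernel matrix costs $O(n^2d)$ operations, and each of the $k$ runs costs $O(n^2)$ more. ∎

The proof of Lemma 3 shows that $C_0$ need only grow linearly with $\psi$. The earlier bound $\psi=O(\sqrt{\log d})$ of Klartag (2023) would therefore already give a sample size of $d^{1+o(1)}/\rho^2$ for fixed $\varepsilon$.

## 7. Other demand models

The method applies whenever the records provide a nearly unbiased estimate of a Laplace transform.

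**Corollary 1.** *Suppose Assumption 1 holds. Let $\xi(X)$ be known, with $|\xi(X)|\le t_0$, and suppose that $M(X)=\mathbb E[e^{-\langle\beta,\xi(X)\rangle}|X]$ lies in $[e^{-1},e]$. Let $Z$ be a function of one record with $|Z|\le G$, where $G\ge1$, and $|\mathbb E[Z|X]-M(X)|\le\delta\le1/5$. Then kernel SGD on a convex loss yields $\hat M$ with*
$$\mathbb E|\hat M(X)-M(X)|=O\big(\delta+(G^2d/n)^{1/4}\big).$$

*Proof.* Let $J=[-2,2]$. Use the loss $\Psi(u)+Zu$, where $\Psi(u)=e^{-u}$ on $J$ and $\Psi$ follows its tangent lines outside $J$. This loss is $(G+e^2)$-Lipschitz. Its conditional risk is minimized at $-\log\mathbb E[Z|X]\in J$, which is within $e^2\delta$ of $-\log M(X)$. The second derivative lies in $[e^{-2},e^2]$ on $J$ and vanishes elsewhere. Apply Lemma 4 with $W=\xi/t_0$ and $g^*=t_0u_{t_0}$, so that $g^*(W)=-\log M(X)$, and set $\hat M=e^{-\hat g}$. ∎

The three results below are proved in Appendix A. Each method minimizes convex losses and applies a pricing rule that is tabulated independently of $d$ and of the data. Training takes time polynomial in $n$ and $d$.

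### 7.1 Mixed probit and mixed logit demand

Empirical models usually include an idiosyncratic error. It removes the exponential dependence on accuracy, as well as the need for broad price coverage.

**Theorem 2.** *Suppose Assumption 1 holds and $V=\langle\beta,X\rangle+\sigma\zeta$. Here $\langle\beta,X\rangle\in[0,1]$ almost surely, $\sigma>0$ is known, and $\zeta$ is independent of $(\beta,X,P)$. Suppose the records cover some interval $I$ of positive length at level $\rho$. For $0<\varepsilon\le0.01$, regret $\varepsilon$ is attainable with*
$$n=d\rho^{-2}\varepsilon^{-O(1)}\ \text{ for standard normal }\zeta,\qquad n=d\rho^{-2}\varepsilon^{-O(\log\log(1/\varepsilon))}\ \text{ for standard logistic }\zeta.$$
*The implied constants depend only on $\sigma$ and $I$.*

### 7.2 Several products

Let the context be a list $X=(x_1,\dots,x_m)$ of products in the unit ball, with valuations $V_j=\langle\beta,x_j\rangle$. The customer buys a product maximizing $V_j-P_j$, or leaves with utility zero. Regret is measured against the best price vector for each context.

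**Theorem 3.** *Suppose Assumption 1 holds and each $V_j$ satisfies Assumption 2. There is $B=\mathrm{poly}(m/\varepsilon)$ such that, if the records cover $[0,B+1]^m$ at level $\rho$, regret $\varepsilon$ is attainable with $n=d\rho^{-2}\exp(\mathrm{poly}(m/\varepsilon))$. Each record need only contain $X$, $P$ and whether a purchase occurred.*

### 7.3 Negative valuations

Assumption 2 excludes normally distributed tastes. The linear sample size survives without the sign restriction, provided the records include negative prices.

**Proposition 3.** *In the single-product model, replace Assumption 2 by $|\mathbb E[V|X]|\le1$. There are $B(\varepsilon)$ and $f(\varepsilon)$, independent of $d$, such that $f(\varepsilon)d/\rho^2$ records covering $[-B,B+1]$ at level $\rho$ suffice for regret $\varepsilon$.*

## 8. Tightness of bounds

**Proposition 4.** *Under Assumptions 1 and 2, every algorithm using $n\le d/2$ records has regret at least $1/8$ on some instance.*

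*Proof.* Let $X$ be uniform on $e_1,\dots,e_d$. Give all customers the same taste, drawn once and uniformly from $\{1/2,1\}^d$. With probability at least $1/2$, the new context is absent from the records. Any price then earns at most $1/2$ on average, while the optimum earns $3/4$. ∎

The remaining bounds are computational. For a secret $w\in\{\pm1\}^{s\times N}$ and a tuple $\mathbf j\in[N]^s$, let $\chi(\mathbf j)=\prod_{l=1}^sw_{l,j_l}$. An *example* consists of a uniform $\mathbf j$ and a label $b\in\{\pm1\}$ with $\mathbb E[b|\mathbf j]=\chi(\mathbf j)/2$.

**Assumption 3** (Sparse parities with noise). For every $C$, there is an even $s$ such that no algorithm running in time $O(N^C)$ can use examples to predict $\chi$ at a new tuple with probability $2/3$, for all $w$ and all large $N$.

This is a weak form of the standard sparse LPN assumption (Alekhnovich 2003). Feldman et al. (2018) prove the corresponding lower bound for statistical query algorithms. Running times below include pricing one new context.

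**Theorem 4.** *Suppose Assumption 3 holds, and fix $C\ge1$. The following statements hold even when $V\in[0,1]$. In (a) and (b), past prices are uniform on $[0,1]$.*

*(a) There is $c>0$ such that no algorithm attains regret $\varepsilon$ under Assumptions 1 and 2 in time $O(d^C\exp(\varepsilon^{-c}))$ for all $d$ and $\varepsilon$.*

*(b) Suppose log-concavity of $\beta$ is weakened to log-concavity of the law of $V$ given $X$. Then there is $\varepsilon>0$ for which no algorithm attains regret $\varepsilon$ in time $O(d^C)$.*

*(c) There are $\varepsilon>0$ and an interval $I$ such that, with past prices uniform on $I$, no algorithm attains regret $\varepsilon$ under Assumptions 1 and 2 in time $O(d^C)$. This holds even if $I$ contains every optimal price.*

Part (a) shows that the form of the bound in Theorem 1 is correct, although it does not identify the best power of $1/\varepsilon$. The instances in (b) have a linear conditional mean and log-concave valuations, so the guarantee of Biggs (2022) applies to them. Some further structure is therefore needed for a result like Theorem 1. Part (c) shows that past prices that the seller would never choose can be what makes the problem tractable.

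## 9. Conclusion

Under log-concave tastes, convex losses can recover all but an arbitrarily small part of the optimal contextual revenue. The required sample size has the same order in the dimension as that of a linear policy. The method needs no parametric form for the tastes and no regularity of the feature distribution.

Our constants are large, and we have not tested the method empirically. The policies are also less interpretable than linear ones. It remains open whether mixed logit demand admits a fully polynomial algorithm, and whether the basic model admits one that is quasi-polynomial in $d/\varepsilon$.

## References

Alekhnovich M (2003) More on average case vs approximation complexity. *FOCS*.

Allouah A, Bahamou A, Besbes O (2021) Optimal pricing with a single point. arXiv:2103.05611.

Balasubramanian K, Kasiviswanathan S (2026) A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.

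Balcan MF, Blum A, Hartline JD, Mansour Y (2008) Reducing mechanism design to algorithm design via machine learning. *J. Comput. System Sci.* 74.

Berry S, Levinsohn J, Pakes A (1995) Automobile prices in market equilibrium. *Econometrica* 63.

Berry S, Pakes A (2007) The pure characteristics demand model. *Internat. Econom. Rev.* 48.

Biggs M (2022) Convex surrogate loss functions for contextual pricing with transaction data. arXiv:2202.10944.

Bizeul P, Klartag B, Lehec J (2026) Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Bruna J, Regev O, Song MJ, Tang Y (2021) Continuous LWE. *STOC*.

Caplin A, Nalebuff B (1991) Aggregation and imperfect competition: On the existence of equilibrium. *Econometrica* 59.

Diakonikolas I, Gopalan P, Jaiswal R, Servedio RA, Viola E (2010) Bounded independence fools halfspaces. *SIAM J. Comput.* 39.

Feldman V, Perkins W, Vempala S (2018) On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.* 47.

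Fox JT, Kim KI, Ryan SP, Bajari P (2011) A simple estimator for the distribution of random coefficients. *Quant. Econom.* 2.

Gautier E, Kitamura Y (2013) Nonparametric estimation in random coefficients binary choice models. *Econometrica* 81.

Goel S, Klivans A (2019) Learning neural networks with two nonlinear layers in polynomial time. *COLT*.

Ichimura H, Thompson TS (1998) Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution. *J. Econometrics* 86.

Javanmard A, Nazerzadeh H (2019) Dynamic pricing in high-dimensions. *J. Machine Learn. Res.* 20.

Kannan R, Lovász L, Simonovits M (1995) Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13.

Klartag B (2023) Logarithmic bounds for isoperimetry and slices of convex sets. arXiv:2303.14938.

Lewbel A (2000) Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *J. Econometrics* 97.

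Lewbel A, McFadden D, Linton O (2011) Estimating features of a distribution from binomial data. *J. Econometrics* 162.

Liu A, Paes Leme R, Schneider J (2020) Myersonian regression. *NeurIPS*.

Lykouris T, Nietert S, Okoroafor P, Podimata C, Zimmert J (2025) Contextual dynamic pricing with heterogeneous buyers. arXiv:2512.09513.

McFadden D, Train K (2000) Mixed MNL models for discrete response. *J. Appl. Econometrics* 15.

Mohri M, Muñoz Medina A (2014) Learning theory and algorithms for revenue optimization in second price auctions with reserve. *ICML*.

Shalev-Shwartz S, Ben-David S (2014) *Understanding Machine Learning*. Cambridge University Press.

Shalev-Shwartz S, Shamir O, Sridharan K (2011) Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.* 40.

Xu J, Wang YX (2022) Towards agnostic feature-based dynamic pricing: Linear policies vs linear valuation with unknown noise. *AISTATS*.

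## Appendix A: Proofs

### Proof of Lemma 3

We use a standard approximation of the step function (Diakonikolas et al. 2010). For $0<\gamma\le1/2$, there is a polynomial $S:[-1,1]\to[0,1]$ of degree $O(\gamma^{-1}\log(1/\varepsilon))$ with $S\le\varepsilon$ on $[-1,-\gamma]$ and $S\ge1-\varepsilon$ on $[\gamma,1]$.

Put $y(v)=\sqrt{1-e^{-hv}}$. For $0<v\le4$ and $h\le1/4$,
$$y'(v)\ge\frac{he^{-hv}}{2\sqrt{hv}}\ge\frac{\sqrt h}{4e}.$$
Let $y_0$ be the midpoint of $[y(p),y(p+\varepsilon)]$, and let $\gamma$ be a quarter of the length of this interval. Then $\gamma\ge\varepsilon\sqrt h/(16e)$ and $y_0\ge2\gamma$. The polynomial
$$q(y)=S\Big(\frac{y-y_0}2\Big)+S\Big(\frac{-y-y_0}2\Big)$$
is even, so $q(y)=Q(1-y^2)$ for a polynomial $Q$. Its degree is $O(\varepsilon^{-1}\sqrt{\psi k}\log(1/\varepsilon))$, which is at most $k$ when $C_0$ is a large multiple of $\psi$.

For $y\in[0,1]$, the second term of $q$ lies in $[0,\varepsilon]$ and the first lies in $[0,1]$. At $y=y(v)$, the first term is at most $\varepsilon$ if $v<p$, and at least $1-\varepsilon$ if $v\ge p+\varepsilon$. So $Q(e^{-hv})=q(y(v))$ satisfies both inequalities. Since $|Q|\le2$ on $[0,1]$, Lemma 6 gives the coefficient bound. ∎

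### Proof of Theorem 2

Let $F_\zeta$ be the distribution function of $\zeta$. When $\langle\beta,X\rangle=u$, the purchase probability at price $p$ is $D_p(u)=F_\zeta((u-p)/\sigma)$. We may assume that $I$ is bounded. Let $p_0$ be its midpoint.

*Step 1: Representing exponentials.* We claim that for $t\in[0,t_0]$ and small $\delta$, there are prices $p_j$ within $|I|/3$ of $p_0$ and coefficients $c_j$ such that
$$\sup_{0\le u\le1}\Big|\sum_jc_jD_{p_j}(u)-e^{-tu}\Big|=O(\delta),\qquad\sum_j|c_j|\le\delta^{-O(1)}.\tag{3}$$

Suppose first that $\zeta$ is normal, with density $\varphi$. Apply Lemma 7(a) to $e^{-tu}/\varphi((u-p_0)/\sigma)$, choosing $\tau$ with $\sigma^2\tau\le|I|/4$. For $0\le\lambda\le\tau$,
$$e^{-\lambda u}\varphi\Big(\frac{u-p_0}\sigma\Big)=e^{\sigma^2\lambda^2/2-\lambda p_0}\,\varphi\Big(\frac{u-p_0+\sigma^2\lambda}\sigma\Big).$$
The last factor is $-\sigma\,\partial_pD_p(u)$ at $p=p_0-\sigma^2\lambda$. Replacing these derivatives by difference quotients with a step polynomially small in $\delta$ proves (3).

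Now suppose that $\zeta$ is logistic. The variable $r=1-D_{p_0}(u)$ ranges over a compact interval $E\subset(0,1)$. For $j=0,\dots,K$, set $\lambda_j=j\tau/K$ and $p_j=p_0+\sigma\log(1+\lambda_j)$. Then $D_{p_j}(u)=(1-r)/(1+\lambda_jr)$. Put
$$H(r)=\frac{e^{-tu(r)}}{1-r},\qquad\Pi(r)=\prod_{j=1}^K(1+\lambda_jr).$$
On a fixed complex neighborhood of $E$, the function $H\Pi$ is holomorphic and bounded by $Ce^{C\tau K}$. For a small fixed $\tau$, Bernstein's approximation theorem gives a polynomial $q$ of degree at most $K$ with $|q-H\Pi|=O(e^{-cK})$ on $E$. Since $\Pi\ge1$ on $E$, we also have $|q/\Pi-H|=O(e^{-cK})$. Partial fractions give
$$\frac{q(r)}{\Pi(r)}=\sum_{j=0}^K\frac{c_j}{1+\lambda_jr},\qquad c_j=\frac{\tilde q(\lambda_j)}{\prod_{i\ne j}(\lambda_j-\lambda_i)},\qquad\tilde q(\lambda)=\lambda^Kq(-1/\lambda).$$
The numerators are $e^{O(K)}$, by Lemma 6 after an affine change of variable. The denominators have absolute value $(\tau/K)^Kj!(K-j)!\ge(\tau/2e)^K$. Taking $K=O(\log(1/\delta))$ proves (3).

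*Step 2: Estimating Laplace transforms.* Let $\omega(p)=\eta^{-1}\sum_jc_j\mathbf 1\{p_j\le p\le p_j+\eta\}$, with $\eta$ polynomially small in $\delta$. Since $D_p$ is Lipschitz in $p$, the variable $Z=Y\omega(P)/\phi(P|X)$ has conditional mean within $O(\delta)$ of $M_t(X)=\mathbb E[e^{-t\langle\beta,X\rangle}|X]$. Also $|Z|\le\delta^{-O(1)}/\rho$. By Corollary 1, $d\rho^{-2}\delta^{-O(1)}$ records estimate $M_t$ with mean absolute error $O(\delta)$.

*Step 3: Pricing.* We have $\mathcal R(1|x)\ge F_\zeta(-1/\sigma)$, while $\mathcal R(p|x)\le pF_\zeta((1-p)/\sigma)\to0$ as $p\to\infty$. So optimal prices lie in a fixed interval $[0,\bar p]$, on which revenue is uniformly Lipschitz. Apply Lemma 7, with $\tau=t_0$ and accuracy $\varepsilon$, to the functions $u\mapsto pD_p(u)$ for $p\in[0,\bar p]$. Case (a) applies to the normal error and case (b) to the logistic error.

This expresses $\mathcal R(p|x)$, within $\varepsilon$, as a combination of values $M_t(x)$ at a common set of tilts. The number of tilts and the absolute coefficient sums are at most $A$, where $A=\varepsilon^{-O(1)}$ or $A=\varepsilon^{-O(\log\log(1/\varepsilon))}$, respectively. Take $\delta=\varepsilon/A^2$ in Step 2. The estimated revenue curve then has expected uniform error $O(\varepsilon)$. Maximizing it over a grid of spacing $\varepsilon$ gives regret $O(\varepsilon)$, and rescaling $\varepsilon$ completes the proof. ∎

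### Proof of Theorem 3

Let $r_p(v)$ be the payment at valuations $v$ and prices $p$. Ties may be broken arbitrarily.

*Step 1: Lipschitz lower bounds on revenue.* By Lemma 5, there is $b=O(\log(m/\varepsilon))$, with $b\ge1$, such that valuations outside $[0,b]^m$ contribute at most $\varepsilon$ to the revenue of any price vector. Fix a price vector $p^*\ge0$. Capping its entries at $b+1$ does not affect customers in $[0,b]^m$, so for those customers we may assume $p^*\in[0,b+1]^m$.

We use a discounting argument attributed to Nisan (see Balcan et al. 2008). Let $\eta=\varepsilon/(b+6)$. Choose $p$ in the grid $\eta^2\mathbb Z^m\cap[0,b+1]^m$ with $|p-(1-\eta)p^*|_\infty\le\eta^2$. Suppose that $|v'-v|_\infty\le\eta^2$, that option $i$ is optimal at $(v,p^*)$, and that option $j$ is optimal at $(v',p)$. Leaving counts as an option with zero value and price. Then
$$v_i-p_i^*\ge v_j-p_j^*,\qquad v_j-(1-\eta)p_j^*\ge v_i-(1-\eta)p_i^*-4\eta^2.$$
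Adding these gives $p_j^*\ge p_i^*-4\eta$, and hence $p_j\ge p_i^*-\varepsilon$.

With $L=(b+1)/\eta^2$, define for each grid vector $p$
$$H_p(v)=\inf_{v'\ge0}\big\{r_p(v')\mathbf 1\{|v'|_\infty\le b+1\}+L|v-v'|_\infty\big\}.$$
This function is $L$-Lipschitz, vanishes outside $[0,b+1]^m$, and satisfies $0\le H_p\le r_p$. For the $p$ chosen above, $H_p\ge r_{p^*}-\varepsilon$ on $[0,b]^m$. Maximizing $\mathbb E[H_p(V)|X]$ over the grid therefore loses at most $2\varepsilon$.

*Step 2: Exponential sums.* For an integer $K$, set $h=t_0/(mK)$ and substitute $v_j=-h^{-1}\log(1-y_j^2)$. If $h(b+1)\le1$, then $H_p$ becomes a function on $[-1,1]^m$ that is even and $O(L\sqrt{b/h})$-Lipschitz in each coordinate. Apply Jackson's theorem in each coordinate and symmetrize. This gives a polynomial of degree at most $K$ in each variable $1-y_j^2=e^{-hv_j}$, with uniform error
$$O\big(mL\sqrt{b/h}\,/K\big)=O\big(mL\sqrt{bm/K}\big).$$
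Some $K=\mathrm{poly}(m/\varepsilon)$ makes this at most $\varepsilon$. By Lemma 6, the absolute coefficient sum is $e^{O(mK)}$. It therefore suffices to estimate
$$M_t(X)=\mathbb E\big[e^{-\langle\beta,\sum_jt_jx_j\rangle}\,\big|\,X\big],\qquad t\in\{0,h,\dots,Kh\}^m,$$
with mean absolute error $\varepsilon e^{-O(mK)}$. Here $|\sum_jt_jx_j|\le t_0$ and $M_t\in[e^{-1},1]$.

*Step 3: Estimation.* For a scalar $t\in[0,1]$, let
$$\omega_t(p)=te^{-tp}\,\mathbf 1\{0\le p\le B\}+e^{-tB}\,\mathbf 1\{B<p\le B+1\}.\tag{4}$$
This is a probability density bounded by one, and $\int_v^\infty\omega_t=e^{-tv}$ for $v\in[0,B]$. Set
$$Z=\frac{\mathbf 1\{\text{no purchase}\}}{\phi(P|X)}\prod_j\omega_{t_j}(P_j).$$
Then $|Z|\le1/\rho$ and $\mathbb E[Z|X]=\mathbb E[\prod_j\int_{V_j}^\infty\omega_{t_j}\,|\,X]$. By Lemma 5, this differs from $M_t(X)$ by at most $me^{1-B}$. Choose $B=\mathrm{poly}(m/\varepsilon)$ large enough, apply Corollary 1, and rescale $\varepsilon$. ∎

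### Proof of Proposition 3

Given $X$, the valuation is log-concave, with mean and variance bounded by one in absolute value. Borell's lemma gives a universal $0<\tau\le t_0$ with $\mathbb E[e^{3\tau|V|}|X]\le e$. Choose $b=b(\varepsilon)$ such that $\mathbb E[V\mathbf 1\{V>b\}|X]\le\varepsilon$. For $p\in\varepsilon\mathbb Z\cap[0,b]$, take a continuous, compactly supported $H_p$ with
$$p\,\mathbf 1\{p+\varepsilon\le v\le b\}\le H_p(v)\le p\,\mathbf 1\{v\ge p\}.$$
Rounding the optimal price as in Proposition 2 shows that maximizing $\mathbb E[H_p(V)|X]$ loses at most $3\varepsilon$.

The functions $e^{-tv-2\tau|v|}$, for $0<t\le\tau$, span a dense subspace of $C_0(\mathbb R)$. Indeed, suppose a finite signed measure $\nu$ annihilates them. The Laplace transform of $e^{-2\tau|v|}\nu$ is analytic in $|\mathrm{Re}\,t|<2\tau$ and vanishes on a segment. It then vanishes on the imaginary axis, so $\nu=0$. Thus each $H_p$ is within $\varepsilon e^{2\tau|v|}$ of a finite combination of the functions $e^{-tv}$. The tilts and coefficients depend only on $\varepsilon$.

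Extend the first piece of (4) to $[-B,B]$, and let $Z=(1-Y)\omega_t(P)/\phi(P|X)$. Then $|Z|\le e^B/\rho$. Its conditional mean differs from $\mathbb E[e^{-tV}|X]\in[e^{-1},e]$ by at most $\mathbb E[e^{\tau|V|}\mathbf 1\{|V|>B\}|X]\le e^{1-2\tau B}$. Choose $B$ large and apply Corollary 1 to each tilt. ∎

### Proof of Theorem 4

Take $s$ from Assumption 3 for the exponent $C+3$. Constants below may depend on $s$. Let $d=sN$, and assign to $\mathbf j$ the context $x_{\mathbf j}=s^{-1}\sum_le_{l,j_l}$. Tastes will lie in $[0,1]^d$ and have uncorrelated coordinates, so the normalizations in Assumptions 1 and 2 hold.

*The reduction.* We will construct laws $G_\lambda$, for $|\lambda|\le2$, that are affine in $\lambda$ and do not depend on $w$. On the range of past prices, demand at $x_{\mathbf j}$ will equal demand under $G_{\chi(\mathbf j)}$. Given an example $(\mathbf j,b)$, draw $V$ from $G_{2b}$, draw $P$, and record $(x_{\mathbf j},P,Y)$. Since $\mathbb E[2b|\mathbf j]=\chi(\mathbf j)$, this is a correctly distributed transaction.

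Write the revenue under $G_\lambda$ as $R_0(y)+\lambda H(y)$, where $y$ is an affine reparametrization of the price. Let $y_0$ maximize $R_0$. Suppose that all points within $|H'(y_0)|/A$ of $y_0$ lie in the range of past prices, and that $|(R_0\pm H)''|\le A$ at these points. Taylor's theorem gives
$$\max(R_0\pm H)\ge R_0(y_0)\pm H(y_0)+\Gamma/2,\qquad\Gamma=H'(y_0)^2/A,$$
where the maxima are over the range of past prices. The two curves sum to at most $2R_0(y_0)$. Hence the two regrets at any price in this range sum to at least $\Gamma$.

Predict the sign under which the learned price has the smaller regret. If the policy has regret at most $\Gamma/10$, Markov's inequality shows that the prediction is wrong with probability at most $1/5$. Prices outside $[0,1]$ can first be replaced by zero without loss. The simulation costs $N^{1+o(1)}$ time per record, so a pricing algorithm running in time $N^{C+o(1)}$ would contradict Assumption 3.

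*Part (a).* We perturb a normal density at high frequency, in the spirit of Bruna et al. (2021). Let $T=\log N$ and $\eta=1/(2T^2)$. Set $\beta_{l,j}=(z_{l,j}+T)/(2T)$, where the $z_{l,j}$ are independent with densities proportional to
$$\varphi(z)\big(1+w_{l,j}\,\eta\cos(Tz+\theta)\big)\mathbf 1\{|z|\le T\}.$$
The phase $\theta$ is chosen below. The second derivative of the log-density is at most $-1+\eta T^2/(1-\eta)\le0$, so $\beta$ is log-concave.

We compute the law of $y=\sum_lz_{l,j_l}$. Ignoring truncation and normalization costs $O(e^{-T^2/2})$ in $L^1$. Let $\varphi_s$ be the $N(0,s)$ density. For $\nu\in\{-1,0,1\}^s$ with average $\bar\nu$, the convolution of the functions $\varphi(z)e^{\mathrm iT\nu_lz}$ equals
$$\varphi_s(y)\exp\Big(\mathrm iT\bar\nu y-\frac{T^2}2\sum_l(\nu_l-\bar\nu)^2\Big).$$
The sum is at least $1/2$ unless $\nu$ is constant. Expanding the cosines therefore shows that the density of $y$ is within $O(e^{-T^2/4})$, in $L^1$, of $g_{\chi(\mathbf j)}$, where
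$$g_\lambda(y)=\varphi_s(y)\big(1+\lambda a\cos(Ty+s\theta)\big),\qquad a=2(\eta/2)^s.$$
For $|\lambda|\le2$, these functions are nonnegative and have mass $1+O(e^{-T^2/2})$. We use them to define $G_\lambda$. All these errors are $N^{-\omega(1)}$, so they do not affect the reduction.

The threshold $y$ corresponds to the price $p(y)=1/2+y/(2sT)$, and $R_0(y)=p(y)\int_y^\infty\varphi_s$. The normal hazard rate is increasing, so for large $T$ the function $R_0$ decreases on $[0,\infty)$. Thus $y_0\le0$. Also $p(y_0)\ge R_0(0)=1/4$. The first-order condition gives
$$p(y_0)\varphi_s(y_0)=\frac1{2sT}\int_{y_0}^\infty\varphi_s\ge\frac1{4sT}.$$
Choose $\theta=-Ty_0/s$. Then
$$\frac{H'(y_0)}a=\frac1{2sT}\int_{y_0}^\infty\varphi_s(y)\cos(T(y-y_0))\,dy-p(y_0)\varphi_s(y_0).$$
The integral is $O(1/T)$ by integration by parts, so $|H'(y_0)|\ge a/(5sT)$ for large $T$. Since $aT\le1$, the second derivatives of $R_0\pm H$ are $O(1)$ within distance one of $y_0$. Hence $\Gamma=\Omega(T^{-4s-2})$. Take $\varepsilon=\Gamma/10$ and $c<1/(4s+2)$. Then $\exp(\varepsilon^{-c})=N^{o(1)}$, which proves (a).

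*A construction for parts (b) and (c).* Let $f(z)=6z(1-z)$ on $[0,1]$. Strong log-concavity is preserved by convolution, so the $s$-fold convolution $f^{*s}$ is strongly log-concave. It is also positive and $C^2$ on $(0,s)$. Let $y_0\in(0,s)$ be the unique maximizer of $R_0(y)=(y/s)\int_y^\infty f^{*s}$. Choose $z_1,\dots,z_s\in(0,1)$ with sum $y_0$, such that no nonempty proper subset has an integer sum. A generic choice works.

Let $g_0\ne0$ be smooth, even and supported in a short interval $[-\alpha,\alpha]$, with vanishing moments of orders $0,\dots,3s$. A high even derivative of an even bump function will do. Put $g_l=g_0(\cdot-z_l)$ and $g=g_1*\cdots*g_s$. After fixing $\alpha$, multiply $g_0$ by a small positive constant, so that $f\pm g_l$ and $f^{*s}+\lambda g$, for $|\lambda|\le2$, are all log-concave densities.

Let $G_\lambda$ be the law of $y/s$ when $y$ has density $f^{*s}+\lambda g$. The function $g$ is symmetric about $y_0$ and has integral zero, so $\int_{y_0}^\infty g=0$. Since $s$ is even, $g(y_0)=\|g_0^{*s/2}\|_2^2>0$. Thus $H'(y_0)=-y_0g(y_0)/s\ne0$. For any sufficiently large $A$, we obtain $\Gamma>0$ independent of $N$.

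*Part (b).* For each customer, draw $\zeta\in\{\pm1\}^s$ uniformly subject to $\prod_l\zeta_l=1$. Given $\zeta$, draw the $\beta_{l,j}$ independently with densities $f+\zeta_lw_{l,j}g_l$. Their conditional means are all $1/2$, so they are uncorrelated. The product of the $\zeta_l$ over any nonempty proper subset has mean zero. Hence $sV$ has density exactly $f^{*s}+\chi(\mathbf j)g$ at $x_{\mathbf j}$. This density is log-concave, and the reduction applies.

*Part (c).* Draw the $\beta_{l,j}$ independently with densities $f+w_{l,j}g_l$, so that $\beta$ is log-concave. The density of $sV$ now contains an extra term $\pm g_S*f^{*(s-|S|)}$ for each nonempty proper $S\subset[s]$, where $g_S$ is the convolution of the $g_l$ with $l\in S$.

The survival function of $f^{*(s-|S|)}$ is piecewise polynomial of degree at most $3s$, with integer breakpoints. The function $g_S$ annihilates such polynomials and is supported within $s\alpha$ of $\sum_{l\in S}z_l$. Moreover, $y_0-\sum_{l\in S}z_l$ is not an integer. For small $\alpha$, the extra terms therefore contribute nothing to demand on some interval around $y_0$. This interval does not depend on the amplitude of $g_0$. Let $I$ be the corresponding interval of prices.

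As the amplitude tends to zero, the true revenue curves converge uniformly to $R_0$. For a small amplitude, every price outside $I$ thus has regret at least $\Gamma$. So $I$ contains all optimal prices, and any price with regret below $\Gamma/2$ lies in $I$. The reduction applies. ∎

## Appendix B: Auxiliary proofs

**Lemma 5.** *Let $V\ge0$ be log-concave with mean $\bar v\le1$. Then $\mathbb E(V-b)^+\le e^{-b}$ for $b\ge0$, and $\mathbb P(V\ge b)\le e^{1-b}$ for $b\ge1$. Some optimal price is at most $e$.*

*Proof.* We may assume $\bar v>0$. By Prékopa's theorem, $\log\bar F$ is concave. It vanishes at zero, so $\bar F(b+p)\le\bar F(b)\bar F(p)$ for $b,p\ge0$. Thus $J(b)=\int_b^\infty\bar F=\mathbb E(V-b)^+$ satisfies $J\le\bar v\bar F=-\bar vJ'$ almost everywhere. This gives $J(b)\le\bar ve^{-b/\bar v}\le e^{-b}$. Also $\bar F(b)\le J(b-1)$.

If $\bar F(p)=e^{-a}$ with $a>1$, then $\bar F(p/a)\ge1/e$. The price $p/a$ earns at least $p/(ae)\ge pe^{-a}$. So it suffices to consider prices with $\bar F(p)\ge1/e$, and these are at most $e$ by Markov's inequality. The maximum is attained because revenue is upper semicontinuous. ∎

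**Lemma 6.** *If a polynomial has degree at most $K$ in each of $m$ variables and is bounded by $A$ in absolute value on $[0,1]^m$, then its absolute coefficient sum is at most $A(2.4\cdot6^K)^m$.*

*Proof.* Expand it in products of the shifted Chebyshev polynomials $T_j(2z-1)$. By orthogonality, each coefficient is at most $2^mA$ in absolute value. The monomial coefficients of $T_j(2z-1)$ alternate in sign, so their absolute values sum to $T_j(3)\le6^j$. Finally, $\sum_{j\le K}6^j\le1.2\cdot6^K$. ∎

**Lemma 7.** *Fix $0<\tau\le1$. Consider a family of functions $H$, real on $[0,1]$, that are either (a) entire, with $|H(z)|\le Ce^{C|z|^2}$ for a common $C$, or (b) holomorphic and uniformly bounded on a common complex neighborhood of $[0,1]$. For small $\delta$, there is an integer $K$ such that every $H$ has real coefficients $a_j$ with*
$$\sup_{0\le u\le1}\Big|H(u)-\sum_{j=0}^Ka_je^{-j\tau u/K}\Big|\le\delta.$$
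*Moreover, $K+\sum_j|a_j|$ is at most $\delta^{-O(1)}$ in case (a), and at most $\delta^{-O(\log\log(1/\delta))}$ in case (b).*

*Proof.* Let $h=\tau/K$ and $z=(1-e^{-hu})/h\in[0,1]$. The inverse map $u(z)=-h^{-1}\log(1-hz)$ is holomorphic for $|z|\le1/(2h)$, where it satisfies $|u(z)-z|\le h|z|^2$.

In case (a), $|H(u(z))|\le e^{O(K)}$ for $|z|\le\sqrt K$ and $K\ge4$. By Cauchy's estimates, the Taylor polynomial of degree $K$ has error $e^{O(K)}K^{-K/2}$ on $[0,1]$. Accuracy $\delta$ is therefore reached with $K\log K=O(\log(1/\delta))$.

In case (b), for large $K$ the function $H(u(z))$ is holomorphic and bounded on a fixed neighborhood of $[0,1]$. Bernstein's theorem gives a polynomial of degree $K$ with error $O(e^{-cK})$, so $K=O(\log(1/\delta))$ suffices.

In both cases the polynomial is bounded on $[0,1]$, so its absolute coefficient sum is $O(6^K)$ by Lemma 6. Expanding the powers of $z$ into exponentials multiplies this by at most $(2/h)^K$. The total is $e^{O(K\log K)}$, which gives both bounds. ∎
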